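# Minimax Learning of Permutations with Priced Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We present an on-line algorithm for learning permutations of $n$ elements under linear losses. Each element follows its own perturbed leader, and prices on the positions make the expected choice doubly stochastic. With exponential perturbations, the algorithm satisfies the loss bound of Helmbold and Warmuth with $n\ln n$ replaced by $n(H_n-1)$, where $H_n$ is the harmonic number. This holds for every learning rate, and no smaller replacement does. With Gamma perturbations, the algorithm is exactly minimax optimal, for every $n$ and every integer $k$, when each element of the best permutation has cumulative loss at most $k$. When only the total loss of the best permutation is bounded, a new lower bound shows that the tuned algorithm is within a factor $1+O(1/\ln n)$ of the minimax regret, uniformly in that bound.

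**Keywords:** permutations, on-line learning, minimax regret, loss budget, perturbed leader

## 1. Introduction

Many repeated decisions are assignments. Consider a workshop that must match $n$ jobs to $n$ machines each morning, and learns only in the evening what each job would have cost on each machine. The costs form a matrix in $[0,1]^{n\times n}$, and the loss of an assignment is the sum of its $n$ entries. The workshop would like its total expected loss $\mathcal L_A$ to stay close to the loss $\mathcal L_{\rm best}$ of the best fixed assignment. The difference is its *regret*.

Helmbold and Warmuth (2009) introduced the PermELearn algorithm for this problem. It combines exponential weights with Sinkhorn balancing. For uniform initial weights and learning rate $\eta>0$, their main theorem gives

$$\mathcal L_A\le\frac{n\ln n+\eta\mathcal L_{\rm best}}{1-e^{-\eta}}. \tag{1}$$

If $\mathcal L_{\rm best}\le B$ is known, tuning $\eta$ bounds the regret by

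$$\sqrt{2Bn\ln n}+n\ln n. \tag{2}$$

Their lower bounds leave an asymptotic gap of a factor $2\sqrt2$.

The method has since been extended to general combinatorial classes (Koolen et al., 2010; Audibert et al., 2014), to second-order bounds (Koolen and van Erven, 2015), and to updates with a single Sinkhorn step (Ballu and Berthet, 2023). To our knowledge, no later result lowers the term $n\ln n$ in (1), and the minimax regret for permutations was not known even when $\mathcal L_{\rm best}=0$.

We give an algorithm, PermPLearn, that takes a family of perturbations as its parameter. With exponential perturbations it achieves (Theorem 6)

$$\mathcal L_A\le\frac{n(H_n-1)+\eta\mathcal L_{\rm best}}{1-e^{-\eta}},\qquad H_n=1+\frac12+\dots+\frac1n. \tag{3}$$

This is smaller than (1) for every $n\ge2$ and every $\eta$. Moreover, $n(H_n-1)$ is the least number for which (3) can be achieved for all $\eta$.

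With Gamma perturbations we obtain an exact solution of the game. Suppose that in the best assignment every job has cumulative cost at most $k$, where $k$ is an integer. Then the minimax regret is (Theorems 7 and 9)

$$n\,g_n(k),\qquad\text{where}\quad g_n(k)=\mathbb E\max_{1\le j\le n}G_j-(k+1) \tag{4}$$

and the $G_j$ are independent Gamma variables of shape $k+1$. As $k\to\infty$ we have $g_n(k)\sim m_n\sqrt k$, where $m_n$ is the expected maximum of $n$ standard normals. The ratio of (4) to the bound (2) with $B=nk$ tends to about $0.48$, $0.72$ and $0.83$ for $n=2$, $10$ and $100$.

Under the weaker promise $\mathcal L_{\rm best}\le B$, we do not find the exact value for $B>0$. We prove that for large $n$ and all $B$, the minimax regret is at least $1-7/\ln n$ times the optimally tuned regret bound from (3) (Theorem 11). So under this promise only lower-order improvements on (1) are possible as $n$ grows. A third family of perturbations needs no tuning, and improves on (2) by a factor of order $\sqrt n$ on some sequences where the best permutation's loss is concentrated (Corollary 8).

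The closest earlier work is that of Abernethy et al. (2008). They solved the game with $n$ experts, binary losses and a loss budget in terms of a coupon collector process. In our notation its minimax regret is $g_n(k)$, so (4) says that learning a permutation is exactly $n$ times as hard. The difficulty is that $n$ copies of their strategy, one per element, need not use the positions equally often. We run the coupon process in continuous time and shift the clock of each position by a price. The one-trial progress inequality survives arbitrary shifts, so the prices balance the matrix at no cost in regret.

The other ingredients have known sources. Kalai and Vempala (2005) used the memorylessness of exponential perturbations for experts, and Helmbold and Warmuth asked for an adaptation of that analysis to permutations. Ours is one, although it needs prices that depend on the losses. Expected maxima serve as potentials in Abernethy et al. (2014). Clearing an assignment market by minimizing a sum of expected maxima is standard in economics (Galichon and Salanié, 2022), where Gumbel noise leads to Sinkhorn balancing. Evaluating a new potential at old dual variables comes from Kuzmin and Warmuth (2007) and Helmbold and Warmuth (2009, Appendix B).

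Sections 2 and 3 fix the notation and the games. Section 4 describes the algorithm and Section 5 bounds its loss. Section 6 proves the lower bounds, with one lemma deferred to Appendix A. Section 7 lists open problems.

## 2. Notation

Throughout, $n\ge2$ and matrices are $n\times n$. We write $A\bullet B=\sum_{i,j}A_{i,j}B_{i,j}$ and identify a permutation $\Pi$ with the binary matrix whose ones are at the entries $(i,\Pi(i))$. A non-negative matrix with all row and column sums equal to one is *doubly stochastic*.

Let $z_+=\max\{z,0\}$ and $\|Y\|_2=(\mathbb EY^2)^{1/2}$. The variables $Z,Z_1,Z_2,\dots$ are independent standard exponentials. $G(b)$ is a Gamma variable with shape $b$ and scale one, and $G(0)=0$. Its mean is $b$, and shapes add under independent sums.

We abbreviate $D_n=n(H_n-1)$ and $\alpha=1-e^{-\eta}$. Note that $D_n<n\ln n$ and $\alpha<\eta$. Tuned regret bounds are expressed by

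$$\rho(D,B)=\inf_{\eta>0}\frac{D+(\eta-\alpha)B}{\alpha}. \tag{5}$$

Lemma 4 of Freund and Schapire (1997) shows that for $D,B>0$, the choice $\eta=\ln(1+\sqrt{2D/B})$ gives

$$\frac{D+(\eta-\alpha)B}{\alpha}\le\sqrt{2DB}+D. \tag{6}$$

Also $\rho(D,0)=D$.

## 3. On-line Protocol

In trial $t=1,\dots,T$:

- The learner chooses a doubly stochastic $W^{t-1}$ based on the past losses, and draws a permutation with expectation $W^{t-1}$.
- Nature reveals $L^t\in[0,1]^{n\times n}$, chosen without seeing the draw.
- The learner incurs expected loss $W^{t-1}\bullet L^t$.

The draw can be made in polynomial time by a Birkhoff decomposition (Helmbold and Warmuth, 2009, Algorithm 1). Let $L^{\le t}=L^1+\dots+L^t$, $\mathcal L_A=\sum_tW^{t-1}\bullet L^t$ and $\mathcal L_{\rm best}=\min_\Pi\Pi\bullet L^{\le T}$.

The length $T$ is unrestricted. Nature is instead limited by one of two promises.

- *Total budget $B$:* $\mathcal L_{\rm best}\le B$.
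- *Element budget $k$:* some best permutation $\Pi$ has $L^{\le T}_{i,\Pi(i)}\le k$ for all $i$.

The minimax regrets $R_n^{\rm tot}(B)$ and $R_n^{\rm elt}(k)$ are the infimum over algorithms of the supremum of $\mathcal L_A-\mathcal L_{\rm best}$ over finite sequences that keep the promise. Clearly $R_n^{\rm elt}(k)\le R_n^{\rm tot}(nk)$, with equality at $k=0$.

## 4. PermPLearn Algorithm

The algorithm attaches a random *score* to each matrix entry. High scores are preferred, and the score of an entry falls as its loss grows.

### 4.1 Choosing the Scores

**Definition 1** *Let $(X_x)_{x\ge0}$ be random variables, each either integrable with a continuous distribution function or identically $-\infty$, with $X_0$ of the first kind. The family is* admissible *if, for all $x\ge0$ and $\ell\in[0,1]$, the variable $X_{x+\ell}$ is stochastically no larger than $X_x$ and*

$$\mathbb E(X_x-s)_+-\mathbb E(X_{x+\ell}-s)_+\ge\ell\,\Pr(X_x>s)\qquad\text{for all }s\in\mathbb R. \tag{7}$$

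Because (7) holds at every threshold, it remains true when a price is subtracted from both scores.

**Lemma 2** *The following families are admissible.*

- Exponential scores: *$X_x=(Z-\eta x)/\alpha$, for any $\eta>0$.*
- Gamma scores: *$X_x=G(k+1-x)$ if $x\le k$ and $X_x=-\infty$ otherwise, for any real $k\ge0$.*

**Proof** Stochastic monotonicity is clear, and we may assume $\ell>0$.

For exponential scores, use the same $Z$ in both variables. The difference of the positive parts is $\min\{X_x-s,\eta\ell/\alpha\}$ when $X_x>s$, and zero otherwise. Given $X_x>s$, the excess $X_x-s$ is stochastically at least $Z/\alpha$. The conditional mean of the difference is therefore at least

$$\frac{\mathbb E\min\{Z,\eta\ell\}}\alpha=\frac{1-e^{-\eta\ell}}{1-e^{-\eta}}\ge\ell .$$

For Gamma scores, we first claim that for $0<b\le1$ and all real $s$,

$$\mathbb E(G(b)-s)_+-(-s)_+\ge b\Pr(G(b)>s).$$

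For $s\le0$ both sides equal $b$. For $s>0$, the density of $G(b)-s$ given $G(b)>s$ is proportional to $(y+s)^{b-1}e^{-y}$. Its ratio to the density of $G(b)$ is proportional to $(y/(y+s))^{1-b}$, which is non-decreasing in $y$. The conditional mean is thus at least $\mathbb EG(b)=b$, proving the claim.

Conditioning on an independent integrable variable $Y$ gives

$$\mathbb E(Y+G(b)-s)_+-\mathbb E(Y-s)_+\ge b\Pr(Y+G(b)>s). \tag{8}$$

If $x+\ell\le k$, apply (8) with $b=\ell$ and $Y=X_{x+\ell}$. If $x\le k<x+\ell$, apply it with $b=1$ and $Y=G(k-x)$, and drop the subtracted term. If $x>k$, both sides of (7) vanish. ∎

### 4.2 Balancing with Prices

Fix an admissible family. After trial $t$, call a permutation *live* if $X_x$ is finite at the cumulative loss $x$ of each of its entries. An entry is *live* if it lies on a live permutation, which can be tested by bipartite matching. The set of live entries can only shrink. With exponential scores all entries stay live.

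Let the $X^t_{i,j}$ be independent. For a live entry, $X^t_{i,j}$ has the law of $X_x$ with $x=L^{\le t}_{i,j}$. For any other entry it is $-\infty$. Given prices $p\in\mathbb R^n$, let $W^t_{i,j}(p)$ be the probability that column $j$ maximizes $X^t_{i,j}-p_j$ in row $i$. Define

$$\theta^t(p)=\sum_i\mathbb E\max_j\,(X^t_{i,j}-p_j)+\sum_jp_j .$$

> **Algorithm 1** PermPLearn, trial $t+1$
>
> 1. Find a minimizer $p^t$ of $\theta^t$.
> 2. Set $W^t:=W^t(p^t)$.
> 3. Predict with a random permutation whose expectation is $W^t$.

If no permutation is live, the algorithm predicts arbitrarily.

**Lemma 3** *If some permutation is live, then $\theta^t$ is convex and has a minimizer, and $W^t$ is doubly stochastic.*

**Proof** An expected maximum of affine functions is convex. Ties for a row's maximum have probability zero. Hence the rows of $W^t(p)$ sum to one, and dominated convergence gives

$$\frac{\partial\theta^t}{\partial p_j}=1-\sum_iW^t_{i,j}(p). \tag{9}$$

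At a minimizer the columns therefore sum to one as well.

For existence, let $U$ be the average of at most $n^2$ live permutations that together cover the live entries. Let $\mu$ be the least mean of a live score. Since $\sum_jp_j=\sum_{i,j}U_{i,j}p_j$,

$$\theta^t(p)\ge n\mu+\sum_{i,j}U_{i,j}\Big(p_j-\min_{l:\,(i,l)\text{ live}}p_l\Big).$$

All terms of the sum are non-negative. So if $\theta^t(p)\le\theta^t(0)$, then two columns with live entries in a common row have prices within $n^2(\theta^t(0)-n\mu)$ of each other.

Each connected component of the bipartite graph of live entries has equally many rows and columns. Adding a constant to the prices of one component thus leaves $\theta^t$ unchanged. We may therefore minimize over the compact cube $\|p\|_\infty\le n^3(\theta^t(0)-n\mu)$. ∎

## 5. Bounds for PermPLearn

Our potential is $v^t=\min_p\theta^t(p)$. We show that the loss of a trial is paid for by the drop in $\theta$ at the old prices. Re-optimizing the prices can only add to this drop.

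### 5.1 The Per-Trial Invariant

We begin with a single row.

**Lemma 4** *Let $(Y_j,Y_j')$ be finitely or countably many independent pairs with $Y'_j\le Y_j$. Suppose that each variable is of one of the two kinds in Definition 1, and that for some $\ell_j\ge0$ and all real $s$,*

$$\mathbb E(Y_j-s)_+-\mathbb E(Y'_j-s)_+\ge\ell_j\Pr(Y_j>s).$$

*Suppose also that $M=\max_jY_j$ and $M'=\max_jY_j'$ are almost surely attained and are integrable. Then for all real $s$,*

$$\mathbb E(M-s)_+-\mathbb E(M'-s)_+\ge\sum_j\ell_j\Pr(Y_j=M>s).$$

**Proof** Let $s_j=\max\{s,\sup_{l\ne j}Y_l\}$, which is independent of the $j$th pair. We claim that, pointwise,

$$(M-s)_+-(M'-s)_+\ge\sum_j\big[(Y_j-s_j)_+-(Y'_j-s_j)_+\big].$$

The left side is non-negative. A term on the right vanishes unless $Y_j>s_j$, and this happens for at most one $j$. For that $j$ the term equals $M-\max\{Y_j',s_j\}$. This is at most $M-\max\{M',s\}$, which is then the left side.

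Now take expectations, and apply the hypothesis to the $j$th term conditionally on $s_j$. ∎

**Lemma 5** *Suppose that $\Pi$ is live after trial $T$. Then for all $t\le T$ and all $p$,*

$$\theta^{t-1}(p)-\theta^t(p)\ge W^{t-1}(p)\bullet L^t. \tag{10}$$

*Consequently PermPLearn satisfies*

$$\mathcal L_A\le v^0-v^T\le n\,\mathbb E\max_jX^0_{1,j}-\sum_i\mathbb EX^T_{i,\Pi(i)}. \tag{11}$$

**Proof** Fix a row $i$. Couple $Y_j=X^{t-1}_{i,j}-p_j$ and $Y'_j=X^t_{i,j}-p_j$ monotonically, independently for different $j$. By (7), these pairs satisfy the hypothesis of Lemma 4 with $\ell_j=L^t_{i,j}$. Indeed, an entry that stops being live only has a larger left side, and for an entry that was not live both sides vanish. Both maxima are integrable because the row has a live entry. Letting $s\to-\infty$ gives

$$\mathbb EM-\mathbb EM'\ge\sum_jL^t_{i,j}W^{t-1}_{i,j}(p).$$

Summing over the rows proves (10).

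At $p=p^{t-1}$ we have $\theta^{t-1}(p)=v^{t-1}$ and $\theta^t(p)\ge v^t$. Hence $W^{t-1}\bullet L^t\le v^{t-1}-v^t$, and the sum telescopes. Finally $v^0\le\theta^0(0)$, and for every $p$,

$$\theta^T(p)\ge\sum_i\big(\mathbb EX^T_{i,\Pi(i)}-p_{\Pi(i)}\big)+\sum_jp_j=\sum_i\mathbb EX^T_{i,\Pi(i)}.\qquad∎$$

### 5.2 The Loss Bounds

For a probability vector $u$, let $\Delta(u)=\sum_ju_j\ln(nu_j)$ be its relative entropy to the uniform vector. Write $U_i$ for row $i$ of $U$.

**Theorem 6** *For every $\eta>0$, every loss sequence and every doubly stochastic $U$, PermPLearn with exponential scores satisfies*

$$\mathcal L_A\le\frac{\sum_i\min\{H_n-1,\ \Delta(U_i)\}+\eta\,U\bullet L^{\le T}}{1-e^{-\eta}}.$$

*In particular (3) holds, and $R_n^{\rm tot}(B)\le\rho(D_n,B)\le\sqrt{2BD_n}+D_n$.*

**Proof** Let $\Phi(y)=\mathbb E\max_j(y_j+Z_j)$. Then $\Phi(0)=H_n$, so $\alpha v^0\le nH_n$.

We bound $\Phi$ from below in two ways. For any probability vector $u$, clearly $\Phi(y)\ge1+u\cdot y$. Next let $a=\frac1n\sum_je^{y_j}$. The arithmetic-geometric mean inequality gives

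$$\Pr\Big(\max_j(y_j+Z_j)\le s\Big)=\prod_j(1-e^{y_j-s})_+\le(1-ae^{-s})_+^n,$$

the case of a zero factor being trivial. The right side is the distribution function of $\ln a+\max_jZ_j$. Together with Jensen's inequality this yields

$$\Phi(y)\ge H_n+\ln a\ge H_n+u\cdot y-\Delta(u).$$

Apply the better of the two bounds in row $i$, with $u=U_i$ and $y_j=-\eta L^{\le T}_{i,j}-\alpha p_j$. When the rows are added the prices cancel, because the columns of $U$ sum to one. Thus

$$\alpha\theta^T(p)\ge nH_n-\sum_i\min\{H_n-1,\Delta(U_i)\}-\eta\,U\bullet L^{\le T}$$

for all $p$. The theorem follows from $\mathcal L_A\le v^0-v^T$. ∎

For uniform initial weights, the bound in Theorem 4 of Helmbold and Warmuth (2009) equals $\min_U\big(\sum_i\Delta(U_i)+\eta\,U\bullet L^{\le T}\big)/\alpha$ (see their Appendix B). Theorem 6 is therefore at least as strong on every sequence, even when mixed comparators are allowed.

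**Theorem 7** *Let $k\ge0$ be real. For every loss sequence and every $\Pi$ with $L^{\le T}_{i,\Pi(i)}\le k$ for all $i$, PermPLearn with Gamma scores satisfies*

$$\mathcal L_A\le\Pi\bullet L^{\le T}+n\,g_n(k).$$

**Proof** The permutation $\Pi$ is live, and $\mathbb EX^T_{i,\Pi(i)}=k+1-L^{\le T}_{i,\Pi(i)}$. Substitute this into (11). ∎

### 5.3 Doing Without a Budget

Lemma 4 also shows that a maximum of independent admissible families is admissible. Each entry can therefore use many learning rates at once.

**Corollary 8** *There is an admissible family, depending only on $n$, for which PermPLearn satisfies, on every sequence and for every $\Pi$,*

$$\mathcal L_A\le\Pi\bullet L^{\le T}+4n+\sum_i\Big(\sqrt{2r_i\ln(nr_i^2)}+\ln(nr_i^2)\Big),\qquad r_i=\max\{1,\lceil L^{\le T}_{i,\Pi(i)}\rceil\}.$$

**Proof** For $r=1,2,\dots$ put $d_r=\ln(nr^2)$, $\eta_r=\ln(1+\sqrt{2d_r/r})$ and $\alpha_r=1-e^{-\eta_r}$. Then $1\le1/\alpha_r\le1+\sqrt r$. Let

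$$X_x=\max_r\,(Z_r-\eta_rx-d_r)/\alpha_r.$$

By the Borel-Cantelli lemma, $Z_r\le\frac34d_r$ for all large $r$. So the terms tend to $-\infty$, the maximum is attained, and its law has no atoms. Bounding a maximum by the sum of the positive parts gives

$$\mathbb E\Big(\max_jX^0_{1,j}\Big)_+\le n\sum_r\frac{e^{-d_r}}{\alpha_r}\le\sum_r\frac{1+\sqrt r}{r^2}<5.$$

For any $r\ge x$, the $r$th term and (6) give $\mathbb EX_x\ge1-x-\sqrt{2rd_r}-d_r$. The family is admissible by Lemmas 2 and 4, and (11) completes the proof. ∎

For example, if the best permutation has loss $n^3$ on one element and none on the others, the regret is $O(n^{3/2}\sqrt{\ln n})$. The bound (2) exceeds $n^2\sqrt{2\ln n}$ in this case. Adapting to individual coordinates through multiple learning rates is an established idea; see Chen et al. (2021), whose bounds carry a factor logarithmic in $T$.

### 5.4 Approximate Prices

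Exact minimization is not needed for the two families of Lemma 2. Their finite scores have densities bounded by one, so the derivative (9) is $n$-Lipschitz in $p_j$. It follows that

$$\theta^t(p)-v^t\ge\frac1{2n}\Big(\frac{\partial\theta^t}{\partial p_j}\Big)^2 .$$

Suppose that $\theta^t(p)\le v^t+\varepsilon^2/(2n^3)$, where $0<\varepsilon\le1$. Then every column of $W^t(p)$ sums to at most $1+\varepsilon/n$. Divide the matrix by $1+\varepsilon/n$, let $a$ and $b$ be the vectors of row and column deficits, and add $ab^\top/\|a\|_1$, as in Altschuler et al. (2017). The result $\widehat W^t$ is doubly stochastic, and the added mass is at most $\varepsilon$. By (10),

$$\widehat W^t\bullet L^{t+1}\le v^t-v^{t+1}+2\varepsilon.$$

Taking $\varepsilon=\varepsilon_0/(4(t+1)^2)$ adds less than $\varepsilon_0$ to the bounds of Theorems 6 and 7.

The ellipsoid method finds such a $p$ in the cube of Lemma 3. The number of evaluations of $\theta^t(p)$ and $W^t(p)$ is polynomial in $n$ and in the logarithms of $1/\varepsilon$ and of the cube's radius. The radius is at most $n^4(H_n+\eta t)/\alpha$ for exponential scores and $n^5(k+1)$ for Gamma scores.

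Each evaluation consists of $O(n^2)$ one-dimensional integrals. For exponential scores these are integrals of polynomials. With $y_j=-\eta L^{\le t}_{i,j}-\alpha p_j$ and $q_j=e^{y_j-\max_ly_l}$,

$$W^t_{i,j}(p)=q_j\int_0^1\prod_{l\ne j}(1-q_lz)\,dz,\qquad\Phi(y)=\max_ly_l+\int_0^1\frac{1-\prod_l(1-q_lz)}z\,dz.$$

We claim no improvement in running time over PermELearn.

## 6. Lower Bounds

Both adversaries generate trials from independent rate-one Poisson processes $N_1,\dots,N_n$. An arrival of $N_j$ presents a fixed loss matrix $M^j$. Suppose that $\sum_jW\bullet M^j=\lambda$ for all doubly stochastic $W$. Then every algorithm accumulates expected loss at rate $\lambda$, so its expected loss up to an integrable stopping time $\tau$ is $\lambda\,\mathbb E\tau$.

### 6.1 Element Budgets

The next proof combines the disjoint permutations of Helmbold and Warmuth (2009), who obtained the lower bound for $k=0$, with the random adversary of Abernethy et al. (2008).

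**Theorem 9** *For all $n\ge2$ and all integers $k\ge0$, $R_n^{\rm elt}(k)=n\,g_n(k)$. In particular $R_n^{\rm tot}(0)=n(H_n-1)$.*

**Proof** The upper bound is Theorem 7. For the lower bound, let $M^1,\dots,M^n$ be the cyclic shifts. They sum to the all-ones matrix, so $\lambda=n$. Let $G_j$ be the time of arrival number $k+1$ of $N_j$. Stop at the second largest of these times, $\sigma$, and let $J$ be the index of the largest.

The entries of $M^J$ have cumulative loss $N_J(\sigma)\le k$, and all other entries have loss at least $k+1$. So $M^J$ is the best permutation and the promise is kept. By the strong Markov property,

$$\mathbb E[G_J-\sigma]=k+1-\mathbb EN_J(\sigma).$$

Every algorithm therefore has expected regret $n\,\mathbb E\sigma-n\,\mathbb EN_J(\sigma)=n\,g_n(k)$. The sequence is almost surely finite, so some finite sequence forces at least this regret. ∎

Letting $\eta\to\infty$ with $\mathcal L_{\rm best}=0$ shows that no smaller number can replace $n(H_n-1)$ in (3) for all $\eta$.

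### 6.2 Total Budgets

A total budget lets nature decide adaptively how much to spend on each element. It can stop work on a row when one column is doing unusually well. The following lemma, proved in Appendix A, supplies the stopping rule.

**Lemma 10** *There is an absolute constant $c$ with the following property. For $1\le m\le n$ and $\eta>0$ there is a stopping time $\tau$ for $N_1,\dots,N_m$ such that $K=\min_{j\le m}N_j(\tau)$ satisfies*

$$\mathbb E[\alpha\tau-\eta K]\ge\ln m-4,\qquad\|\tau\|_2\le\frac{c\ln n}{\alpha^2},\qquad\|K\|_2\le\frac{c\ln n}{\alpha\eta}.$$

**Theorem 11** *There is an absolute constant $n_0$ such that for all $n\ge n_0$ and all $B\ge0$,*

$$\Big(1-\frac7{\ln n}\Big)\rho(D_n,B)\le R_n^{\rm tot}(B)\le\rho(D_n,B).$$

**Proof** Only the lower bound remains. Put $\delta=1/\ln n$. If $B\le n^{3/4}$, then $R_n^{\rm tot}(B)\ge D_n$ by Theorem 9, while $\rho(D_n,B)\le(1+\delta)D_n$ for large $n$ by (6). So assume $B>n^{3/4}$.

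*The adversary.* Nature treats the rows in order. For row $i$ it starts $n$ fresh processes, and $M^j$ has a single one at $(i,j)$. Thus $\lambda=1$. It applies a rule from Lemma 10 to the $n-i+1$ columns not yet assigned, and stops the row after time $\tau_i$. It then assigns to row $i$ an unassigned column with the least count, $K_i$.

The law of $(\tau_i,K_i)$ does not depend on which columns remain, so these pairs are independent. Let $\bar\tau=\sum_i\tau_i$ and $\bar K=\sum_iK_i$. Then $\mathcal L_{\rm best}\le\bar K$, and every algorithm has expected loss $\mathbb E\bar\tau$.

*Matching the budget.* Let $f(\eta)=\mathbb E\bar K$ when all rows use the rule for rate $\eta$. Lemma 10 and $\ln n!\ge n\ln n-n$ give

$$\mathbb E[\bar\tau-\bar K]\ge\frac{n(\ln n-5)}\alpha\ge\frac{D_n}{2\alpha}.$$

On the other hand, (3) applies to this random sequence with any learning rate. Hence $\mathbb E[\bar\tau-\bar K]\le\rho(D_n,f(\eta))\le\sqrt{2D_nf(\eta)}+D_n$. Together these give

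$$\alpha^{-2}\le8+16f(\eta)/D_n. \tag{12}$$

So $f(\eta)\to\infty$ as $\eta\to0$. By Lemma 10, $f(\eta)\to0$ as $\eta\to\infty$.

Put $B'=(1-2\delta)B$. From now on let $\eta\in(0,\infty)$ be the infimum of the rates at which $f\le B'$. Passing to the limit in (12) gives $\alpha^{-2}\le8+16B/D_n$. There are rates $\eta''<\eta\le\eta'$, arbitrarily close to $\eta$, with $f(\eta')\le B'<f(\eta'')$. The moment bounds of Lemma 10 are locally uniform in the rate. So if $\eta'$ and $\eta''$ are close enough to $\eta$, the rules for both satisfy

$$\mathbb E[\alpha\tau_i-\eta K_i]\ge\ln(n-i+1)-5,\qquad\|K_i\|_2\le\kappa:=\frac{2c\ln n}{\alpha^2}=O\Big(\ln n+\frac Bn\Big). \tag{13}$$

Change the rows from the $\eta'$ rule to the $\eta''$ rule one at a time. Each change moves $\mathbb E\bar K$ by at most $\kappa$, so some combination of rules has $|\mathbb E\bar K-B'|\le\kappa$. Fix this combination. By independence, for large $n$,

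$$\mathbb E(\bar K-B')^2\le(n+1)\kappa^2=O(B^2n^{-1/2}\ln^2n)\le\delta^3B^2.$$

Let $b=\lfloor B\rfloor$. By Markov's inequality, with probability at least $1-\delta$,

$$(1-3\delta)B\le\bar K\le(1-\delta)B<b. \tag{14}$$

*Accounting for overruns.* Suppose that algorithm $A$ has regret at most $R$ whenever $\mathcal L_{\rm best}\le B$. On our sequences the loss of the best permutation grows in steps of zero or one. Run $A$ until this loss reaches $b$, and then switch to a fresh copy of the algorithm of Theorem 6 with rate $\eta$.

A switch implies $\bar K\ge b$, and the best loss on the remaining trials is then at most $\bar K-b$. Regret is subadditive over the two segments, so the combined algorithm has regret at most

$$R+\frac{D_n\mathbf 1\{\bar K\ge b\}+(\eta-\alpha)(\bar K-b)_+}\alpha .$$

By (13), its expected regret is at least

$$\mathbb E[\bar\tau-\bar K]\ge\frac{n(\ln n-6)+(\eta-\alpha)\mathbb E\bar K}\alpha .$$

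Now $n(\ln n-6)\ge(1-6\delta)D_n$. Also (14) gives $\Pr(\bar K\ge b)\le\delta$ and $\mathbb E\min\{\bar K,b\}\ge(1-4\delta)B$. Comparing the last two displays, we conclude that

$$R\ge\frac{(1-7\delta)D_n+(\eta-\alpha)(1-4\delta)B}\alpha\ge(1-7\delta)\rho(D_n,B).\qquad∎$$

The two budgets do lead to different games. The standard expansion $m_n=\sqrt{2\ln n}\,\big(1-\frac{\ln\ln n+O(1)}{4\ln n}\big)$ and Theorems 9 and 11 give

$$\liminf_{k\to\infty}\frac{R_n^{\rm tot}(nk)}{R_n^{\rm elt}(k)}\ge\Big(1-\frac7{\ln n}\Big)\frac{\sqrt{2(H_n-1)}}{m_n}\ge1+\frac{\ln\ln n-O(1)}{4\ln n},$$

which exceeds one for large $n$. Sequences obtained by embedding $n$ experts as disjoint permutations keep the element budget $k$ whenever they keep the total budget $nk$. That embedding therefore cannot prove Theorem 11.

## 7. Conclusions

Prices let the rows of a permutation run separate perturbed leader strategies at no additional cost in regret, provided that the perturbations satisfy the threshold condition (7). Exponential perturbations lower the complexity term in the PermELearn bound to its optimal value $n(H_n-1)$. Gamma perturbations give the exact minimax regret for every integer element budget.

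Two questions remain. The first is the exact value of $R_n^{\rm tot}(B)$ for $B>0$, which we have determined only to a relative error of $O(1/\ln n)$. The second is whether the balancing prices can be maintained in time close to $n^2$ per trial.

## Appendix A. The Stopping Rule

We prove Lemma 10. For time $z\ge0$ and $j\le m$, let

$$a_j(z)=e^{\alpha z-\eta N_j(z)},\qquad S(z)=\sum_{j\le m}a_j(z),\qquad\underline S(z)=\inf_{y\le z}S(y).$$

The $a_j$ are independent positive martingales with no upward jumps. They tend to zero almost surely because $\eta>\alpha$. By optional stopping, one that currently has value $a\le h$ later reaches $h$ with probability exactly $a/h$. Define

$$\tau=\inf\{z:\ \max_ja_j(z)\ge\underline S(z)/3\}.$$

We first show that $S$ is unlikely to fall far before $\tau$. Let $\sigma_0=0$, and let $\sigma_{r+1}$ be the first time after $\sigma_r$ at which $S\le S(\sigma_r)/6$. These times are almost surely finite.

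Condition on the history up to $\sigma_r$, and put $h=S(\sigma_r)/3$. Let $E$ be the event that all the $a_j$ stay below $h$ from $\sigma_r$ onwards. Its probability is

$$\prod_j(1-a_j(\sigma_r)/h)_+\le e^{-3}.$$

If $\tau\ge\sigma_{r+1}$, then all the $a_j$ are below $h$ on $[\sigma_r,\sigma_{r+1})$, and $S(\sigma_{r+1})\le h/2$. By the maximal inequality for non-negative martingales, $S$ then stays below $h$ forever with probability at least $1/2$, in which case $E$ occurs. The conditional probability of $\tau\ge\sigma_{r+1}$ is therefore at most $2e^{-3}<1/10$.

Let $J=\sup\{r:\sigma_r\le\tau\}$. We have shown that $\Pr(J\ge r)\le10^{-r}$. Hence $\tau$ is finite, $\mathbb EJ\le1/9$, and $\mathbb E3^J\le10/7$.

Before $\tau$ each $a_j$ is at most $S/3$, so a jump at a time up to $\tau$ removes at most a third of $S$. It follows that $S(\sigma_{r+1})\ge S(\sigma_r)/9$ for $r<J$, and so

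$$\underline S(\tau)\ge m\,9^{-J}/6. \tag{15}$$

By the definition of $\tau$,

$$\alpha\tau-\eta K=\ln\max_ja_j(\tau)\ge\ln m-\ln18-J\ln9. \tag{16}$$

Since $\ln18+\frac19\ln9<4$, taking expectations proves the first claim.

For the moments, note that $1-e^{-\eta/2}\ge\alpha/2$, and therefore

$$\mathbb E\sqrt{S(z)}\le m\,\mathbb E\sqrt{a_1(z)}=m\,e^{-z(1-e^{-\eta/2})^2/2}\le m\,e^{-\alpha^2z/8}.$$

If $\tau>z$, then $6\cdot9^JS(z)/m\ge1$ by (15). Taking fourth roots and using the Cauchy-Schwarz inequality,

$$\Pr(\tau>z)\le(6/m)^{1/4}\big(\mathbb E3^J\big)^{1/2}\big(\mathbb E\sqrt{S(z)}\big)^{1/2}\le2n^{1/4}e^{-\alpha^2z/16}.$$

Thus $\|\tau\|_2=O(\ln n/\alpha^2)$. Finally, (16) gives $\eta K\le\alpha\tau+\ln18+J\ln9$, so $\|K\|_2=O(\ln n/(\alpha\eta))$. ∎
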